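# Tight Bounds on Neutrality, With an Application to Makespan Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract—Doerr, Gnewuch, Hebbinghaus, and Neumann constructed a function on which a layer of constant fitness lowers the runtime of the (1+1) EA from exponential, with probability $1-o(1)$, to $O(n^2\log n)$ in expectation. We analyze such layers on arbitrary functions, assuming that the value of the layer is below the optimum and is not a function value. If a fraction $\mu$ of the search points is better than the layer, leaving it from a uniform point takes between $(n+1)/\mu$ and $1.5(n+1)/\mu$ expected steps. From this we derive a tight trade-off between the expected runtime with neutrality and the success probability without it, at equal mutation rates. We then prove a benefit for a combinatorial problem, as those authors asked. On certain instances of two-machine makespan scheduling, a layer turns a runtime that is $n^{\Omega(n)}$ with probability $1-o(1)$ into an expected runtime of $O(n\log n)$. On every instance, a suitable instance-dependent layer gives a $6/5$-approximation in expected time $O(n^2)$. The worst-case ratio without neutrality is $4/3$, and no layer improves on $6/5$ in expected polynomial time.**

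## I. INTRODUCTION

A redundant encoding lets an evolutionary algorithm change its genotype without changing its fitness. Whether this makes search more efficient has been debated for a long time, mostly on the basis of experiments (see the survey [11]). Galván-López and Poli [10] studied a model that isolates the effect. It adds one bit to the encoding, and all genotypes in which this bit is set receive the same fitness.

The runtime analysis of this model was initiated by Doerr, Gnewuch, Hebbinghaus, and Neumann [5]. Their main result concerns a function called PEAK. Without neutrality, the (1+1) EA needs exponential time on PEAK with probability $1-o(1)$. With a suitable layer, its expected optimization time is $O(n^2\log n)$ [5, Theorems 8 and 10]. They asked whether a benefit can also be proven for a combinatorial optimization problem. Later analyses treat plateaus [2, 6], majority-vote encodings [7], and neutral moves in genetic programming [4]. We know of no stronger result for the layer model and of no answer to this question.

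We strengthen the result of [5] in three ways. Throughout, the value of the layer is below the optimum and is not attained by the function.

First, we replace the single example by a theorem for all functions. Up to constant factors and an additive $O(n\log n)$, the expected optimization time from a worst-case initial solution is $n/\mu+R$. Here $\mu$ is the fraction of search points above the layer, and $R$ is the worst-case expected time needed from such a point without neutrality.

Second, we find the largest possible separation. For $n\log n\le t\le e^{n/8}$, there is a function that is optimized in expected time $O(t)$ with neutrality, while the algorithm without it avoids an exponential runtime only with probability $O(n/t)$. At equal mutation rates, this order cannot be improved. If a success probability of $1/2-\varepsilon$ suffices, much more is possible. We give a function on which neutrality succeeds with this probability in $O(n\log n)$ steps, although without it even restarts need exponential time. In contrast, restarts solve PEAK in polynomial time. The constant $1/2$ is sharp, again at equal mutation rates.

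Third, we answer the question of [5] for makespan scheduling on two machines. We give instances with the same kind of separation as on PEAK, but with an expected runtime of $O(n\log n)$. We also prove a guarantee for all instances. Witt [15] showed that the (1+1) EA reaches the ratio $4/3$ in expected time $O(n^2)$, and that it may need exponential expected time for $4/3-\varepsilon$. With a layer chosen for the instance, the corresponding threshold is exactly $6/5$. This is a statement about one run with a layer. Restarts [15], as well as ageing and hypermutation [3], are known to reach the ratio $1+\varepsilon$.

Section II defines the model and analyzes the walk on the layer. Section III contains the general theorem and Section IV the separations. Scheduling is the subject of Section V, and Section VI lists open problems.

## II. ALGORITHMS AND NEUTRALITY

Let $\Omega=\{0,1\}^n$, $m=n+1$, and $p=1/m$. We assume that $n$ is sufficiently large. A genotype $(x,b)$ consists of a *phenotype* $x\in\Omega$ and a *neutrality bit* $b$. For a function $f:\Omega\to\mathbb R$ to be maximized and a layer value $\ell$, put
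$$f^*(x,0)=f(x),\qquad f^*(x,1)=\ell .$$
Genotypes with $b=1$ are *on the layer*. We always assume that the layer is *admissible*, which means that $\ell<\max f$ and that $\ell$ is not a value of $f$. We write
$$A=\{x\in\Omega: f(x)>\ell\},\qquad \mu=|A|/2^n .$$

**Algorithm 1: Neutral (1+1) EA**

1) Draw $z\in\{0,1\}^m$ uniformly at random.
2) Repeat
   - Obtain $z'$ from $z$ by flipping the bits independently, each with probability $p$.
   - Replace $z$ by $z'$ unless $f^*(z')<f^*(z)$.

The *plain EA* is the same algorithm on $f$, with $n$ bits and the same rate $p$. Our lower bounds for the plain EA on specific functions hold, with the same proofs, for the rate $1/n$ used in [5]. Initialization is uniform unless we say otherwise.

A *target* is a non-empty set $G=\{x:f(x)\ge v\}$. It is reached when the current solution is off the layer and has its phenotype in $G$. Time is measured in mutation steps. The *optimization time* is the time to reach the set of optima.

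We use the following standard estimates. A step flips one prescribed bit and no other with probability at least $1/(em)$. For two prescribed bits the bound is $1/(em^2)$. At least $k$ bits of the phenotype flip with probability at most $1/k!$, which is $n^{-\Omega(n)}$ for $k=\Omega(n)$.

Let $P$ be the transition matrix of mutation on $\Omega$, and let $g=P\mathbf 1_A$. On the layer, every step that keeps the neutrality bit is accepted. A step that flips it is accepted exactly if the new phenotype is in $A$. The transitions within the layer are therefore given by the symmetric substochastic matrix
$$Q=(1-p)P+p\,\mathrm{diag}(1-g).$$
Let $h(x)$ be the expected time to leave the layer from $(x,1)$, and let $\bar h$ be the average of $h$ over $\Omega$.

Our first lemma shows that $\bar h$ hardly depends on the shape of $A$. Spectral estimates for hitting times are classical [1], and Doerr and Kelley [6] applied Fourier analysis to plateaus. The use of hypercontractivity at the end of the proof follows an idea of Talagrand [14].

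**Lemma 1:** Let $\eta=\min\{1/2,\ 2/\ln(1/\mu)\}$, with $\eta=1/2$ for $\mu=1$. Then
$$\frac m\mu\le\bar h\le(1+\eta)\frac m\mu .$$

*Proof:* Put $\langle u,v\rangle=2^{-n}\sum_xu(x)v(x)$. For $S\subseteq\{1,\dots,n\}$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat u(S)=\langle u,\chi_S\rangle$. We have $P\chi_S=\lambda^{|S|}\chi_S$ with $\lambda=1-2p$. If $a_S$ denotes the Fourier coefficients of $\mathbf 1_A$, then $\hat g(S)=\lambda^{|S|}a_S$. In particular, $\langle g,\mathbf 1\rangle=\mu$.

The function $h$ is finite because $g>0$. The symmetric matrix
$$H=I-Q=(1-p)(I-P)+p\,\mathrm{diag}(g)$$
satisfies $Hh=\mathbf 1$ and $H\mathbf 1=pg$. Hence $\langle g,h\rangle=m\langle \mathbf 1,Hh\rangle=m$. Let
$$\mathcal E=\langle h,(I-P)h\rangle=\sum_{S\neq\emptyset}(1-\lambda^{|S|})\hat h(S)^2 .$$
The Cauchy–Schwarz inequality gives $\langle g,h^2\rangle\ge\langle g,h\rangle^2/\mu$, and so
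$$\bar h=\langle h,Hh\rangle=(1-p)\mathcal E+p\langle g,h^2\rangle\ge(1-p)\mathcal E+\frac m\mu .$$
Thus $\zeta:=\bar h-m/\mu\ge(1-p)\mathcal E\ge0$, which proves the lower bound.

By Parseval's identity,
$$\mu\zeta=\mu\bar h-\langle g,h\rangle=-\sum_{S\ne\emptyset}\hat g(S)\hat h(S).$$
For $k\ge1$, Bernoulli's inequality yields
$$\frac{\lambda^{2k}}{1-\lambda^k}\le\frac1{\lambda^{-k}-1}\le\frac{\lambda}{2pk}\le\frac{(1-p)m}{2k}.$$
Applying Cauchy–Schwarz again, we get
$$\mu^2\zeta^2\le\mathcal E\sum_{S\neq\emptyset}\frac{\lambda^{2|S|}a_S^2}{1-\lambda^{|S|}}\le\frac{\zeta m}{2}\sum_{S\ne\emptyset}\frac{a_S^2}{|S|}.$$
Hence $\zeta\le\eta'm/\mu$, where $\eta'=\frac1{2\mu}\sum_{S\ne\emptyset}a_S^2/|S|$.

Since $\sum_Sa_S^2=\mu$, we have $\eta'\le1/2$. The small-set expansion theorem [13, Section 9.5] states that $\sum_S\rho^{|S|}a_S^2\le\mu^{2/(1+\rho)}$ for $0\le\rho\le1$. As $\frac1{2k}\le\int_0^1\rho^k\,d\rho$ for $k\ge1$, it follows for $\mu<1$ that
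$$\eta'\le\int_0^1\mu^{\frac{1-\rho}{1+\rho}}d\rho\le\int_0^1\mu^{\frac{1-\rho}2}d\rho\le\frac2{\ln(1/\mu)}.\qquad∎$$

The second lemma is a pointwise version of [5, Lemma 2].

**Lemma 2:** Start the neutral EA on the layer with a uniform phenotype, and let $s\ge1$ and $y\in\Omega$. The probability that it stays on the layer for $s-1$ steps and then creates an offspring with phenotype $y$ is at most $2^{-n}$. The probability that this happens and the offspring is off the layer is at most $p2^{-n}$.

*Proof:* As $Q$ is symmetric, the probability of staying for $s-1$ steps and being at $x$ equals $2^{-n}(Q^{s-1}\mathbf 1)(x)\le2^{-n}$. The matrix $P$ is doubly stochastic, so the bound carries over to the offspring. The neutrality bit flips independently with probability $p$. ∎

## III. ANALYSIS FOR ARBITRARY FUNCTIONS

We now extend [5, Theorem 10] to all functions. The mixing argument used there removes the assumption of a uniform start from Lemma 1.

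**Theorem 3:** Let $f$ be any function, $\ell$ an admissible layer value, and $G$ a target. Let $R$ be the maximum, over all starting points in $A$, of the expected time of the plain EA to reach $G$. From every initial solution, the neutral EA reaches $G$ in expected time at most
$$e^{1/n}(1+\eta)\frac m\mu+\frac mnR+O(n\log n).$$
If $G\subseteq A$, the expected time is at least $\max\{m/\mu,R\}$ for some initial solution, and at least $m/(2\mu)$ for a uniform one.

*Proof:* First let the EA start in $(x,1)$. Put $k=\lceil m\ln n\rceil$, and let $\sigma$ be the $k$-th step that does not flip the neutrality bit. Then $\mathrm E[\sigma]=km/n$. If the layer has not been left by step $\sigma$, exactly these $k$ steps have been accepted. So the probability of having stayed on the layer and being at $y$ after step $\sigma$ is at most
$$P^k(x,y)\le\left(\frac{1+\lambda^k}2\right)^n\le e^{1/n}2^{-n},$$
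where we used $\lambda^k\le n^{-2}$. By the strong Markov property,
$$h(x)\le km/n+e^{1/n}\bar h .$$

Next let the EA start in $(x,0)$ with $x\notin A$. Until $A$ is reached, a step that flips the neutrality bit is accepted. After at most $m$ expected steps, the EA is therefore on the layer or has reached $A$.

Once $A$ is reached, all steps that flip the neutrality bit are rejected, and the other steps form a run of the plain EA. The expected remaining time is thus $m/n$ times that of the plain EA from the same point. Together with Lemma 1, this proves the upper bound and the lower bound $R$.

If $G\subseteq A$, an EA that starts on the layer has to leave it before reaching $G$. A uniform initial solution is on the layer with probability $1/2$. The remaining two bounds now follow from Lemma 1. ∎

If $f$ has a unique optimum, so does $f^*$, and the coupon collector bound $\Omega(n\log n)$ applies [8]. The worst-case expected optimization time is then
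$$\Theta(n/\mu+R+n\log n).$$

For PEAK with $n/2<\ell<n$, we have $\mu=\Theta(n^{-1/2})$ and $R=O(n^2\log n)$ [5]. This recovers [5, Theorem 10]. We can also close the gap between Theorems 3 and 4 of [5], which treat ONEMAX with $\ell=cn$ for constants $c\neq1/2$.

**Corollary 4:** For every admissible layer, the expected optimization time of the neutral EA on ONEMAX is $\Theta(n/\mu+n\log n)$. It is polynomial if and only if $\ell\le n/2+O(\sqrt{n\log n})$.

*Proof:* We have $R=O(n\log n)$ by [8]. Theorem 3 and the coupon collector bound give the first claim. The second follows because a uniform string has at least $n/2+s$ ones with probability $e^{-\Theta(s^2/n)}$ for $\sqrt n\le s\le n/2$. ∎

## IV. HOW MUCH NEUTRALITY CAN HELP

We first prove two limits that hold for all functions. Afterwards we show that both are attained.

**Theorem 5:** Let $f$ be any function with an admissible layer. Let $T$ be the optimization time of the neutral EA. For a positive integer $t$, let $q(t)$ be the probability that the plain EA, with rate $1/m$, finds an optimum within $t$ steps.

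(a) $\mathrm{Prob}(T\le t)\le\dfrac12+\dfrac{t\,q(t)}{2m}$.

(b) If $\mathrm E[T]\le t$, then $q(4t)\ge\dfrac m{8t}$.

*Proof:* Let $q_y(t)$ be the success probability of the plain EA when it starts in $y$. From $(y,0)$ with $y\in A$, the neutral EA performs a plain run with additional idle steps. Summing over the step and the point at which the layer is left, Lemma 2 gives
$$\mathrm{Prob}(T\le t\mid\text{start on the layer})\le t\sum_{y\in A}p2^{-n}q_y(t)\le\frac{t\,q(t)}m .$$
This implies (a). If $\mathrm E[T]\le t$, the expectation of $T$ given a start on the layer is at most $2t$. By Markov's inequality, the conditional probability of $T\le4t$ is then at least $1/2$. The displayed bound, applied to $4t$, gives (b). ∎

To match part (b), let $|x|_1$ be the number of ones in $x$. For an integer $r$ with $n/2\le r\le3n/4$, define
$$\mathrm{STEP}_r(x)=\begin{cases}n+|x|_1&\text{if }|x|_1\ge r,\\ n-|x|_1&\text{otherwise,}\end{cases}$$
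and let $\ell=n+1/2$.

**Theorem 6:** For $n\log n\le t\le e^{n/8}$, there is an $r$ with the following two properties. The plain EA optimizes $\mathrm{STEP}_r$ within $n^{n/8}$ steps with probability only $O(n/t)$. The neutral EA has expected optimization time $O(t)$ from every initial solution.

*Proof:* Let $\mu_r$ be the fraction of strings with at least $r$ ones. For $1\le i\le3n/4$ we have $\binom n{i-1}\le3\binom ni$, and hence $\mu_{r-1}\le4\mu_r$. Moreover, $\mu_{\lceil n/2\rceil}\ge1/2$, and Hoeffding's inequality gives $\mu_{\lfloor3n/4\rfloor}\le e^{1-n/8}$. So we can choose $r$ such that $\mu=\mu_r$ lies between $n/(4t)$ and $n/t$. On $A$ the function behaves like ONEMAX. Thus $R=O(n\log n)$, and Theorem 3 gives the upper bound.

Now consider the plain EA. Until it reaches $A$, the number $i$ of ones does not increase. If $n/4\le i<r$, a step decreases $i$ with probability at least $i/(em)\ge1/12$ and reaches $A$ with probability at most $1/(r-i)!$. So level $i$ is left towards $A$ with probability at most $12/(r-i)!$.

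From a start with $r-d$ ones, $d\ge1$, these probabilities sum to at most $24/d!$. Such a start has probability at most $3^d\mu$. From a level below $n/4$, reaching $A$ takes at least $n/4$ flips. The probability of reaching $A$ within $n^{n/8}$ steps is therefore at most
$$\mu+24\mu\sum_{d\ge1}\frac{3^d}{d!}+\frac{n^{n/8}}{\lceil n/4\rceil!}=O(\mu).\qquad∎$$

For $t=n^2\log n$, the runtime bound is the one proven for PEAK. The success probability of the plain EA, however, drops from $\Omega(n^{-1/2})$ to the optimal order $1/(n\log n)$.

By Theorem 5(b), a polynomial expected time with neutrality can always be imitated by restarting the plain EA. The next function shows that this fails for success probabilities below $1/2$. Its optimum is found by climbing first and drifting on the layer afterwards.

Let $0<\varepsilon<1/2$ be a constant, and let $n$ be divisible by 4. Put $\delta=\varepsilon/200$, $\beta=e^{-2/\delta}/2$, and $D=\lceil\delta n\rceil$. Let $U(x)+n/4$ and $V(x)+n/4$ be the numbers of ones in the first and the second half of $x$. Define
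$$\mathrm{DETOUR}(x)=\begin{cases}3n-U+V&\text{if }U\le(1-\beta)D\text{ and }V\ge\beta D,\\ n+V&\text{if }U=D,\\ -|U-D|&\text{otherwise,}\end{cases}$$
and let $\ell=2n$. Then $A$ is the set described in the first line.

**Theorem 7:** On DETOUR, the plain EA needs $2^{\Omega(n)}$ steps with probability $1-e^{-\Omega(n)}$, even if it is restarted from uniform points. The neutral EA finds the optimum within $O(n\log n)$ steps with probability at least $1/2-\varepsilon$. The implied constants depend on $\varepsilon$.

*Proof:* Until it reaches $A$ or a point with $U=D$, the plain EA agrees with a run on $-|U-D|$ that uses the same mutations. In that run, selection ignores the second half. The second half of each offspring is therefore uniform, even given the history of the first half, and it satisfies $V\ge\beta D$ with probability $e^{-\Omega(n)}$. Once $U=D$ holds, it persists until $A$ is reached, and this requires $\beta D$ flips in one step.

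So $A$ is reached within $t$ steps with probability at most $(t+1)e^{-\Omega(n)}$. For $t=2^{cn}$ with a small constant $c>0$, a union bound over at most $t$ runs proves the first claim.

Let $B=\{x:U=D,\ V\ge D\}$. We claim that after $100D$ steps the plain EA is in $A\cup B$ with probability $1-o(1)$. Initially $|U|\le D$ holds with probability $1-o(1)$. By the uniformity just noted, the probability that $U=D$ is first reached before $A$ and with $V<-D$ is $o(1)$. Outside these exceptions, at most $2D$ improvements of $|U-D|$ and $2D$ improvements of $V$ are needed. For each of them at least $n/5$ single-bit flips are available, so a step improves with probability at least $1/15$. Chernoff bounds give the claim. The plain EA never leaves $A\cup B$.

Now let the neutral EA start off the layer. Let $K$ and $K+K'$ be the first two steps that flip the neutrality bit. The variables $K$ and $K'$ are geometric with mean $m$ and independent of all other random choices. With probability at least $1-103\delta-o(1)$,
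$$100D<K\le m/\delta\qquad\text{and}\qquad\delta m\le K'\le m/\delta .$$
Fix such values. Before step $K$ the run is a plain one. If it has not reached $A$, we may thus assume that it is in $B$ just before step $K$.

Steps $K,\dots,K+K'-1$ are all accepted. The offspring of step $K+K'$ is off the layer, and its phenotype arises from a point of $B$ by $K'+1$ mutations. Its bits are independent, and with $\rho=\lambda^{K'+1}$ we have $\mathrm E[U]=\rho D$ and $\mathrm E[V]\ge\rho D$. The bounds on $K'$ give
$$2\beta-o(1)\le\rho\le e^{-2\delta}\le1-2\beta .$$
By Hoeffding's inequality, this offspring is in $A$ with probability $1-o(1)$.

On $A$, clearing a bit of the first half or setting a bit of the second half stays in $A$ and raises the fitness by one. The fitness level method gives $R=O(n\log n)$. By Markov's inequality, $O(n\log n)$ further steps suffice with probability at least $1-\delta$. The overall success probability is at least $\frac12(1-104\delta-o(1))\ge\frac12-\varepsilon$. ∎

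With periodic restarts, the neutral EA thus optimizes DETOUR in expected time $O(n\log n)$. By Theorem 5(a), no function admits the separation of Theorem 7 with $1/2+\varepsilon$ in place of $1/2-\varepsilon$ at equal mutation rates.

## V. NEUTRALITY HELPS FOR MAKESPAN SCHEDULING

An instance consists of $n$ jobs with positive sizes $w_1,\dots,w_n$ of total size $W$. A string $x$ assigns job $i$ to machine $x_i\in\{0,1\}$. Its *discrepancy* is $\Delta(x)=|\sum_iw_i(2x_i-1)|$, and its makespan is $(W+\Delta(x))/2$. We maximize $f=-\Delta$ and write $\ell=-L$, so that $A=\{x:\Delta(x)<L\}$. Shifting a load $w>0$ away from the fuller machine lowers $\Delta$ exactly if $w<\Delta$.

We begin with exact optimization. For $10\le j\le\log_2n$, the instance $I_j$ has

- $j+1$ *large* jobs of size $j$ and $j$ *large* jobs of size $j+1$,
- one job of size $1/16$, and
- $N=n-2j-2$ *tiny* jobs of size $w=23/(16N)$.

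The idea of locking a bad assignment of large jobs with many tiny ones is due to Witt [15]. His instance traps the EA with constant probability, whereas $I_j$ does so with probability tending to one as $j$ grows.

Let $a$ and $b$ be the numbers of jobs of size $j$ and $j+1$ on machine 1, and put
$$u=aj+b(j+1)-j(j+1)=j(a+b-j-1)+b,\qquad d=|u| .$$
Then $\Delta=|2u+X|$, where $X\in[-3/2,3/2]$ is the signed contribution of the jobs that are not large. Reducing modulo $j$ shows that $u=0$ holds only for $(a,b)=(j+1,0)$ and $(a,b)=(0,j)$.

If $u\ne0$, then $\Delta\ge1/2$. If $u=0$, then $\Delta$ takes the values $|1/16+w(2i-N)|$ with $0\le i\le N$. Exactly one value in this set is at most $w$, and it is the optimum. In an optimal solution, the signed sum of the tiny jobs has absolute value at least $1/16-w$. By Hoeffding's inequality, uniform sampling therefore needs exponential time.

**Theorem 8:** With probability $1-O(e^{-j/50})$, the optimization time of the plain EA on $I_j$ is $n^{\Omega(n)}$.

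*Proof:* We use two facts. First, $\Delta$ never increases and $|\Delta-2d|\le3/2$. Hence $d$ never exceeds any of its earlier values by more than 1. Second, $d=b$ if $a+b=j+1$, $d=j-b$ if $a+b=j$, and $d\ge j+1$ otherwise. Exchanging the machines maps $a+b$ to $2j+1-(a+b)$, so it suffices to argue for $a+b\ge j+1$.

By Hoeffding's inequality, initially $|a-j/2|\le j/10$ and $|b-j/2|\le j/10$ with probability $1-O(e^{-j/50})$. We assume this and consider three phases, each stopped at its first failure. If a phase has expected length at most $t$ and each step fails with probability at most $q$, then the phase fails with probability at most $qt$.

*Phase 1* lasts until $a+b\in\{j,j+1\}$. A step fails if it moves at least two large jobs. Let $a+b\ge j+2$. Adding a large job to machine 1 raises $d$ by at least $j$ and is rejected. Removing one lowers $d$ by at least $j$ and is accepted. At most $j/5$ such moves are needed, so the expected length is $O(jn)$ and the failure probability is $O(j^3/n)$.

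Without a failure, $b$ stays in $[j/5,4j/5]$, and the phase ends with $2\le d\le4j/5$. From then on $d\le4j/5+1\le j-1$, and thus $a+b\in\{j,j+1\}$.

*Phase 2* lasts until $d=1$. A step fails if it moves at least three large jobs. Let $a+b=j+1$ and $2\le b\le j-1$. The two assignments with $u=0$ differ from the current one in $2b\ge4$ and in $2(j-b)+1\ge3$ large jobs. So they are not reached without a failure.

Swapping a job of size $j+1$ on machine 1 with a job of size $j$ on machine 0 lowers $\Delta$ by 2. This has probability $\Omega(n^{-2})$ in each step. As $\Delta=O(j)$, the expected length is $O(jn^2)$ and the failure probability is $O(j^4/n)$.

*Phase 3* lasts until $\Delta\le3/4$. A step fails if it moves at least two large jobs. Moving exactly one gives $d\ge j-1$ and is rejected. So we may assume $u=1$ throughout, and then $\Delta=2+X$. While $\Delta>3/4$, the jobs on machine 1 that are not large have total size $(\Delta-1/2)/2>1/8$. Hence machine 1 holds $\Omega(n)$ tiny jobs, and each step lowers $\Delta$ by $2w$ with probability $\Omega(1)$. The expected length is $O(n)$ and the failure probability is $O(j^2/n)$.

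Since $n\ge2^j$, all three failure probabilities are $O(e^{-j/50})$. After Phase 3 we have $\Delta\le3/4$ and $u\ne0$. Every such solution has $|X|\ge5/4$, while an accepted offspring with $u=0$ has $|X|\le3/4$. The job of size $1/16$ changes $X$ by only $1/8$. Reaching $u=0$ therefore requires moving $\Omega(n)$ tiny jobs at once, which has probability $n^{-\Omega(n)}$ in each step. ∎

**Theorem 9:** For an admissible layer with $1/4<L<1/2$, the expected optimization time of the neutral EA on $I_j$ is $O(4^jn+n\log n)$ from every initial solution.

*Proof:* A uniform string has $u=0$ with probability $4^{-j}$. Independently, it has $|X|\le1/4$ with probability $1-o(1)$. Hence $\mu=\Omega(4^{-j})$.

Every point of $A$ has $u=0$ and $|X|<1/2$, so each machine holds $\Omega(n)$ tiny jobs. If the point is not optimal, then $\Delta>w$, and moving any tiny job off the fuller machine is an improvement. An improvement thus has probability $\Omega(1)$ in each step. Since $\Delta$ takes at most $N+1$ values on $A$, we get $R=O(n)$. Theorem 3 completes the proof. ∎

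For $j=\lfloor\frac12\log_2\log_2n\rfloor$, the layer turns a runtime that is $n^{\Omega(n)}$ with probability $1-o(1)$ into an expected runtime of $O(n\log n)$. For $j=\lfloor\frac12\log_2n\rfloor$, the expected runtime is $O(n^2)$, and the plain EA is trapped with probability $1-n^{-\Omega(1)}$.

We now turn to arbitrary instances and scale them so that $W=1$. The key fact is that a bad local optimum can exist only if good schedules are frequent. We need the following theorem of Keller and Klein [12]: if $X$ is a sum of real numbers with independent uniform signs, then $\mathrm{Prob}(|X|\le\sqrt{\mathrm{Var}\,X})\ge1/2$.

**Lemma 10:** Suppose that some non-optimal schedule with $\Delta>1/5$ cannot be improved by moving one job or by swapping two. Then at least $1/8$ of all schedules have discrepancy at most $1/5$.

*Proof:* The fuller machine has load $(1+\Delta)/2<3\Delta$, and each of its jobs has size at least $\Delta$. So it holds at most two jobs. If it held only one, the schedule would be optimal. Let the two sizes be $v_1\ge v_2\ge\Delta$. Then
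$$v_1-v_2=\frac{1+\Delta}2-2v_2\le\frac{1-3\Delta}2<\frac15 .$$

Let $c$ be the size of a job on the other machine. Two of these three jobs share a machine in every schedule. So $c\ge v_1$ would make our schedule optimal, and we conclude $c<v_1$. Swapping the jobs of sizes $v_1$ and $c$ is no improvement, hence $c\le v_1-\Delta<v_2$. The same argument for $v_2$ gives
$$c\le v_2-\Delta\le\frac{1-3\Delta}4<\frac1{10}.$$

The jobs on the other machine have total size less than $2/5$. Their sum $X$ with random signs therefore has variance less than $1/25$. By [12] and symmetry, $\mathrm{Prob}(-1/5\le X\le0)\ge1/4$.

A uniform schedule separates the jobs of sizes $v_1$ and $v_2$ with probability $1/2$. Given this, its discrepancy is distributed as $|v_1-v_2+X|$, which is at most $1/5$ with probability at least $1/4$. ∎

**Theorem 11:** Consider any instance and any admissible layer with $\mu\le1/8$. From every initial solution, the neutral EA reaches a $6/5$-approximation in expected time $O(n/\mu+n^2)$. For large $n$, every instance has such a layer with $\mu\ge1/16$, and the bound is then $O(n^2)$.

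*Proof:* Let $G$ be the set of $6/5$-approximations. The optimal makespan is at least $1/2$, so $G$ contains $G_0=\{x:\Delta(x)\le1/5\}$. By Theorem 3, it suffices to show $R=O(n^2)$.

Both $A$ and $G_0$ are sublevel sets of $\Delta$, so one contains the other. If $G_0$ contains at least $1/8$ of all schedules, then $A\subseteq G_0$ and $R=0$.

Otherwise, Lemma 10 shows that every schedule outside $G$ can be improved by a move or a swap. We bound the time of the plain EA by a level argument adapted from [15] and [3]. Call a job *big* if its size exceeds $1/5$. There are at most four big jobs. Let $s_1\ge\dots\ge s_k$ be the sizes of the others. Put $\sigma_i=s_i+\dots+s_k$ and $\sigma_{k+1}=0$. Let $\mathcal T$ be the set of all numbers $B+\sigma_i$, where $B$ is the total size of some set of big jobs. Then $|\mathcal T|\le16(n+1)$.

Consider a current schedule outside $G$, with makespan $C$. If the fuller machine holds only big jobs, then $C$ is one of at most 16 values. An improvement has probability at least $1/(em^2)$. In expectation, $O(n^2)$ steps are spent in such schedules.

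Otherwise, let $B$ be the total size of the big jobs on the fuller machine. Let $i$ be the least index for which the job of size $s_i$ is on that machine. Then $0<C-B\le\sigma_i$, so there is an $i'\ge i$ with
$$\sigma_{i'+1}<C-B\le\sigma_{i'}.$$
Moving only the job of size $s_i$ has probability at least $1/(em)$. This move is accepted because $s_i\le1/5<\Delta$. If $2s_i\ge\Delta$, the new discrepancy is $2s_i-\Delta<1/5$, and $G$ is reached. If not, the new makespan is
$$C-s_i\le B+\sigma_{i'}-s_{i'}=B+\sigma_{i'+1}<C .$$
So the number of elements of $\mathcal T$ strictly below the makespan decreases. This number never increases. Hence $O(n)$ such moves suffice, and they take $O(n^2)$ expected steps. This proves $R=O(n^2)$.

Finally, by a theorem of Erdős [9], a sum of $n$ non-zero numbers with random signs takes any given value with probability at most $\binom n{\lfloor n/2\rfloor}2^{-n}$. As $L$ increases, $\mu$ therefore grows in jumps of size $O(n^{-1/2})$. For large $n$ it takes a value in $[1/16,1/8]$. ∎

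No choice of the layer gives a better constant.

**Theorem 12:** For every constant $0<\varepsilon<1/5$ and every large $n$, there is an instance with the following property. For every admissible layer, with probability $\Omega(1)$ the neutral EA needs $2^{\Omega(n)}$ steps to reach a $(6/5-\varepsilon)$-approximation.

*Proof:* Let $\gamma=\varepsilon/3$. Take two big jobs of sizes $2/5$ and $1/5-\gamma$, and $n-2$ equal tiny jobs of total size $2/5+\gamma$. The optimal makespan is $1/2+O(1/n)$. Hence every $(6/5-\varepsilon)$-approximation has $\Delta<1/5-2\gamma$.

Suppose first that $L\le1/5$. The signed sum of the big jobs has absolute value at least $1/5+\gamma$. By Hoeffding's inequality, only an $e^{-\Omega(n)}$ fraction of the schedules has $\Delta\le1/5$. These schedules include $A$ and the target. The EA starts on the layer with probability $1/2$. By Lemma 2, it then creates none of them within $2^{\Omega(n)}$ steps, with probability $1-e^{-\Omega(n)}$.

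Now suppose that $L>1/5$. With probability $1/8$, the EA starts off the layer with both big jobs on machine 1. For any constant $c$, with probability $\Omega(1)$ the first $cn$ steps flip neither the neutrality bit nor the bits of the big jobs. Condition on these events, which do not affect the other random choices.

Let $s$ be the total size of the tiny jobs on machine 1. During these steps $\Delta=1/5-2\gamma+2s$, so $s$ does not increase. While $s>\gamma/4$, each step decreases $s$ with probability $\Omega(1)$. For a large enough $c$, we reach $s\le\gamma/4$ with probability at least $1/2$.

From then on $\Delta\le1/5-3\gamma/2<L$, and the layer is never accepted. Every accepted schedule puts a load of at least $2/5+3\gamma/4$ on machine 1. If it does not keep both big jobs there, it must have $s\ge3\gamma/4$. As long as both are there, we have $s\le\gamma/4$ and $\Delta\ge1/5-2\gamma$. Reaching the target thus requires moving $\Omega(n)$ tiny jobs in one step, which has probability $n^{-\Omega(n)}$. ∎

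## VI. CONCLUSIONS

The expected time to leave an admissible layer from a uniform point is determined, up to a factor of $3/2$, by the fraction of search points above it. This gives matching bounds on what the layer can achieve compared with the plain (1+1) EA. For makespan scheduling on two machines, a suitable layer solves instances on which both the plain EA and uniform sampling need exponential time. It also lowers the worst-case ratio reachable in expected polynomial time from $4/3$ to $6/5$.

Several questions remain. We have excluded layer values that the function attains, since the algorithm can then move freely between the layer and a plateau of the function. The layer in Theorem 11 depends on the instance, and we have not analyzed rules that adapt it during the run. Finally, the function in Theorem 7 is artificial. We do not know a natural problem on which neutrality outperforms restarts by a superpolynomial factor.
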